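\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{rem}[thm]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\W}{\mathcal{W}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\dist}{dist}

\title{Scheduling versus Adapting the Gain of Predictive Feedback Chaos Control for Mixing Collet--Eckmann Logistic Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive feedback control stabilizes periodic orbits of a chaotic map by means of a single gain, which is often adapted online. How much faster is this than the best sequence of gains fixed in advance? Here we answer this question for large periods $p$ and gains in $[0,1]$. We consider logistic maps $rx(1-x)$ that are mixing on their core and satisfy the Collet--Eckmann condition, and draw the initial condition from the absolutely continuous invariant measure. For $r<4$, the best predetermined sequence needs $\Theta(\sqrt p)$ steps to reach a fixed small tolerance with a fixed probability. Over shorter times, whatever the gains, the state is distributed almost like that of an autoregressive process with independent noise. Geometrically decreasing gains attain the bound, and $\frac12\log_2p$ bits of information about the initial condition reduce the time to a constant. At tolerance $p^{-2}$, each of these bits halves the optimal time, up to an overall factor $O(\log^2p)$. For $r=4$, the standard test case, a predetermined sequence already achieves a time independent of $p$.
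\end{abstract}

\section{Introduction}

A chaotic trajectory keeps passing close to unstable periodic orbits, and a suitable perturbation can make it stay on one of them. Since the work of Ott, Grebogi, and Yorke~\cite{OGY}, this observation has led to many control schemes. One of the simplest is predictive feedback control (PFC)~\cite{SL,Polyak}, an instance of the stabilizing transformations of~\cite{SD}. To obtain an orbit of period $p$ of a map $f$, one iterates
\begin{equation}\label{eq:PFC}
x_{k+1}=x_k+\mu_k\bigl(f^p(x_k)-x_k\bigr),
\end{equation}
where $f^p$ is the $p$-th iterate. The orbit need not be known. Only the gains $\mu_k$ have to be chosen.

Bick, Timme, and Kolodziejski~\cite{BTK} adapt the gain to the derivative observed along the trajectory in order to optimize the asymptotic speed of convergence. They also study the probability of convergence for initial conditions drawn from an invariant measure, and compute it for the logistic map at $r=4$ and $p=1$. Later work interrupts the control to counter the slowdown at large periods~\cite{BKT13,BKT14}; its rigorous part concerns the linearization at a periodic orbit. For interval maps there are global results as well. Every trajectory converges if $\mu_k=1/(k+1)$~\cite{FM} or if the gain is a sufficiently small constant~\cite{Hillam}, and conditions for global stability at $p=1$ are given in~\cite{LF}.

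These results do not say whether adaptation is necessary for fast convergence. To decide this, an adaptive rule has to be compared with the best \emph{schedule}, that is, the best sequence of gains designed with full knowledge of $f$ and $p$ but none of the trajectory. Such a schedule may mix small gains with large ones, for which~\eqref{eq:PFC} is itself strongly chaotic. We know of no earlier bound that covers all schedules for a given chaotic map.

Here we determine the order of the optimal convergence time for gains in $[0,1]$ and logistic maps that are mixing and Collet--Eckmann. Convergence is required with a fixed probability for the absolutely continuous invariant measure. If $r<4$ and the tolerance is fixed and small, the best schedule takes $\Theta(\sqrt p)$ steps. More generally, suppose that the controller may choose among $M\le\sqrt p$ schedules after seeing the initial condition. For tolerances $e^{-p}\le\e\le cM^{-3}$, the optimal time satisfies
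\[
c\,\frac{\sqrt p}{M}\le T\le C\,\frac{\sqrt p}{M}\,\log^2\frac1\e ;
\]
see Theorem~\ref{thm:Main}. At $r=4$ the factor $\sqrt p$ disappears.

The exponent has a simple heuristic explanation. A gain is effective where $\mu|(f^p)'|$ is of order one, and $\log|(f^p)'|$ fluctuates by about $\sqrt p$ over the attractor. The difficulty lies with the steps whose gain is too large. For the lower bound we must exclude that they herd trajectories towards favorable places, and for the upper bound that they herd them towards unfavorable ones. We do both by comparing a control step, in total variation, with a step driven by independent noise.

Several of the ideas have precedents. Geometric reduction of the gain was tested numerically in~\cite{BTK} and is classical for subgradient methods~\cite{Goffin}. Kong and Tao~\cite{KT} showed that large gradient steps on a rapidly oscillating function act like noise. Measuring the value of feedback in bits is standard in control theory; see~\cite{TL,Kawan} for chaotic systems, where the quantities studied are entropy reduction and data rate. Recent lower bounds for predetermined step sizes in gradient descent~\cite{MC,TFZH} are worst-case bounds over convex objectives, whereas our map is fixed and the initial condition is typical.

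Section~2 sets up the problem and collects the ergodic theory that we use. We prove the lower bound in Section~3 and construct a schedule that attains it in Section~4. Section~5 combines the two and treats $r=4$, and Section~6 discusses what remains open.

\section{Preliminaries}

\subsection{Schedules and convergence time}

Let $f(x)=rx(1-x)$ on $[0,1]$ with $3<r\le4$, and let $I=[f^2(\frac12),f(\frac12)]$ be its core. We call $r$ \emph{admissible} if $f$ is mixing on $I$, in the sense that every subinterval of $I$ is mapped onto $I$ by some iterate, and if $|(f^n)'(f(\frac12))|$ grows exponentially (the Collet--Eckmann condition). Admissible parameters have positive Lebesgue measure~\cite{BC,Young92}, and almost every parameter with the first property has the second~\cite{AM}.

Throughout, $r$ is admissible. Then all periodic orbits are repelling, and $f$ has a unique absolutely continuous invariant probability measure $m$, which is supported on $I$. For a period $p$ we write
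\[
F=f^p,\qquad h=F-\id,\qquad g_\mu=\id+\mu h .
\]
A \emph{schedule} is a sequence $(\mu_k)_{k\ge0}$ in $[0,1]$. It defines trajectories $x_{k+1}=g_{\mu_k}(x_k)$. The value $\mu_k=1$ switches the control off, so interrupted control is included.

\begin{defn}
Fix a reliability $\beta\in(0,1)$. A trajectory \emph{settles by time $N$} at tolerance $\e$ if it converges to a point of least period $p$ and $|h(x_k)|\le\e$ for all $k\ge N$. Let $T(p,M,\e)$ be the least $N$ for which there are $M$ schedules with
\[
m\{x_0:\text{the trajectory settles by time $N$ under at least one of them}\}\ge\beta .
\]
\end{defn}

Control without adaptation corresponds to $M=1$. A controller whose gains depend on the trajectory through at most $s$ binary measurements, taken at any times, uses at most $2^s$ schedules.

The letters $c,C$ denote positive constants that depend only on $r$, and also on $\beta$ in statements about $T$. They may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Lebesgue measure is $L$, its restriction to a set $E$ is $L_E$, and $\norm{\cdot}$ is the total variation norm.

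\subsection{Cells}

We use the canonical inducing scheme of~\cite{PRL,RLS}. Fix a sufficiently small symmetric nice couple in the sense of~\cite{RLS}. It consists of open intervals $\frac12\in Y\subset\overline Y\subset\hat Y\subset I$, and the forward iterates of $\partial Y$ avoid $\hat Y$. A \emph{cell of order $n\ge1$} is an interval $\omega\subset[0,1]$ with $f^n(\omega)=Y$ that lies in an interval mapped diffeomorphically onto $\hat Y$ by $f^n$.

Cells are nested or disjoint, and $f^n$ maps the cells strictly inside $\omega$ bijectively to the cells inside $Y$. The \emph{parent} of a cell is the smallest strictly larger cell. If there is none, the parent is $[0,1]$, to which we assign order $0$. The \emph{lag} of a cell is its order minus that of its parent. We rely on the following known facts.

\begin{itemize}
\item[(P1)] The children of a cell, or of $[0,1]$, fill it up to a null set. Those of lag at least $j$ fill a fraction at most $Ce^{-cj}$. See~\cite[\S2.2]{RLS}, in particular Theorem~C and the remarks after it; for the first entry into $Y$ use Ma\~n\'e's theorem~\cite{dMvS}.

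\item[(P2)] (Koebe principle~\cite{dMvS}.) Suppose that $f^n$ maps an interval diffeomorphically onto an open interval $U$, and let $W$ be the part mapped onto an interval $U'$ with $\overline{U'}\subset U$. Then $\log|(f^n)'(x)|$ is a Lipschitz function of $f^n(x)/|U'|$ on $W$. The constant depends only on the relative position of $U'$ in $U$. In particular, $|(f^n)'|\asymp1/|\omega|$ on a cell $\omega$ of order $n$.

\item[(P3)] There is $\chi>0$ such that every interval $J\subset I$ with $f^n(J)\ne I$ has length at most $Ce^{-\chi n}$. This is exponential shrinking of components~\cite[Corollary~A]{RL} combined with mixing.

\item[(P4)] For a cell $\omega$ of order $n$ we have $\norm{f^{n+d}_*L_\omega-|\omega|m}\le Ce^{-cd}|\omega|$~\cite{Young99,RLS}. The density of $m$ has an integrable power $3/2$~\cite{RLS}, so $m(J)\le C|J|^{1/3}$ for every interval $J$.
\end{itemize}

Since $|f'|\le4$, cells $\omega'\subset\omega$ whose orders differ by $d$ satisfy
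\begin{equation}\label{eq:Ratio}
c\,4^{-d}\le|\omega'|/|\omega|\le Ce^{-\chi d}.
\end{equation}
After decreasing $\chi$, this also holds for $\omega=[0,1]$.

Let $\W_n$ be the partition of $[0,1]$, up to a null set, into the maximal cells of order at least $n$. Write $\omega_n(x)$ for the member containing $x$. A member of lag $j$ has order less than $n+j$, and the order of its parent takes one of at most $j$ values. Distinct cells of equal order are disjoint. Hence, by (P1), in $[0,1]$ and in every cell of order less than $n$,
\begin{equation}\label{eq:Lag}
\text{the members of $\W_n$ of lag at least $j$ fill a fraction at most $Ce^{-cj}$.}
\end{equation}
If the order of a cell $\omega$ lies in $[n/4,n/2]$, then (P4) and~\eqref{eq:Ratio} give
\begin{equation}\label{eq:Return}
L\{x\in\omega:|f^n(x)-x|\le s\}\le C\bigl(s^{1/3}+e^{-cn}\bigr)|\omega| .
\end{equation}

\subsection{Fluctuations of the expansion}

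The maximal cells in $Y$, with their orders $R$ as return times, define a Young tower with exponential tails. It is aperiodic; the proof of Lemma~\ref{lem:Spread} exhibits cells of consecutive orders. Let $\psi$ be the function that equals $R^{-1}\log|(f^R)'(x)|$ on the whole column over $x\in Y$. By (P2) and~\eqref{eq:Ratio}, it is bounded and H\"older continuous in the symbolic metric.

Let $\lambda>0$ be the mean of $\psi$ and $S_n\psi$ its Birkhoff sums. Under the invariant measure of the tower, which is comparable to $L$ on $Y$, the variables $(S_n\psi-\lambda n)/\sqrt n$ converge to a centered normal law of some variance $\sigma^2\ge0$~\cite{Young99}. If $\sigma>0$, the distribution functions converge uniformly at the rate $O(n^{-1/2})$~\cite{G05}. If $\sigma=0$, then $\psi-\lambda$ is the coboundary of a function that is essentially bounded on $Y$~\cite{Young99,G06}.

\begin{lem}\label{lem:Spread}
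(a) The variables $(\log|\omega_n(x)|+\lambda n)/\sqrt n$, $n\ge1$, are tight with respect to $L$ on $[0,1]$.

(b) Let $r<4$, let $\omega_0$ be a cell of order $n_0\le n$, and let $a>0$. The cells of order $n$ in $\omega_0$ with length in $(a,ea]$ fill a fraction at most $C/\sqrt{1+n-n_0}$ of $\omega_0$.
\end{lem}

\begin{proof}
For $x\in Y$ we have $S_n\psi(x)=-\log|\omega_n(x)|+O(j)$, where $j$ is the lag of $\omega_n(x)$. So (a) holds on $Y$ by~\eqref{eq:Lag} and the central limit theorem. By (P2) it holds on each maximal cell, and hence on $[0,1]$.

On a cell $\omega\subset Y$ of order exactly $n$ we have $S_n\psi=-\log|\omega|+O(1)$. Thus (b) follows from (P2) and the rate $O(n^{-1/2})$ once we know that $\sigma>0$. Rigidity statements of this kind are known, cf.~\cite{BHN}, and we give a short argument.

Let $z$ be a point of period $s$ and multiplier $\Lambda$ in the interior of $I$. Choose $i$ with $f^i(Y)=I$. Then $f^i-z$ changes sign at some $y\in Y$. Every critical point of $f^i$ is a local extremum, so $(f^i)'(y)\ne0$. Take a child of a cell close to $z$. Pull it back $k$ times by the inverse branch of $f^s$ that fixes $z$, and then by the local inverse of $f^i$ at $y$. For all large $k$ this gives a cell in $Y$ of order $ks+\mathrm{const}$ and length comparable to $|\Lambda|^{-k}$.

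If $\sigma=0$, every cell of order $n$ in $Y$ has length comparable to $e^{-\lambda n}$, and therefore $|\Lambda|=e^{\lambda s}$. For $r<4$ the only preimage of $f^2(\frac12)$ in $I$ is $f(\frac12)$, and that of $f(\frac12)$ is $\frac12$. As $\frac12$ is not periodic, all nonzero periodic points are interior to $I$. The nonzero fixed point has multiplier $2-r$, and the orbit of period two has multiplier $4+2r-r^2<-1$. So $\sigma=0$ would give $(r-2)^2=r^2-2r-4$, that is, $r=4$.
\end{proof}

We also need a weak distortion bound for intervals that may be folded.

\begin{lem}\label{lem:Fold}
For every $\kappa>0$ there is $C_\kappa$ such that $|J|\sup_J|(f^n)'|\le C_\kappa e^{\kappa n}$ for all intervals $J\subset I$ with $f^n(J)\ne I$.
\end{lem}

\begin{proof}
Put $J_i=f^i(J)$ and $\theta_i=|J_i|\sup_{J_i}|f'|/|J_{i+1}|$. The quantity to be bounded is at most $\prod_{i<n}\theta_i$. Because $f$ is quadratic,
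\[
\theta_i\le\min\bigl\{4,\ 1+|J_i|/\dist(J_i,\tfrac12)\bigr\}.
\]
Let $0<\delta<1$. By (P3), $|J_i|\le\delta^2$ for all but the last $n_0(\delta)$ indices. Among these indices, any two with $\dist(J_i,\frac12)\le\delta$ differ by at least $n_1(\delta)$. Here $n_1(\delta)\to\infty$ as $\delta\to0$, since $\frac12$ is not periodic. The product is thus at most $4^{n_0+1+n/n_1}(1+\delta)^n$. Now take $\delta$ small.
\end{proof}

\section{A Speed Limit for Control without Adaptation}

We compare PFC with the random system in which the prediction $F(x)$ is replaced by an independent sample $\xi$ from $m$. For a finite measure $\nu$, let $Q_\mu\nu$ be the image of $\nu\times m$ under $(x,\xi)\mapsto(1-\mu)x+\mu\xi$. The error of this replacement on a set $E$ is
\[
\Delta_\mu(E)=\norm{(g_\mu)_*L_E-Q_\mu L_E}.
\]
It is subadditive over disjoint unions and at most $2L(E)$.

\subsection{A single control step}

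\begin{lem}\label{lem:Pert}
Let $\nu$ be a finite measure on an interval whose density, extended by zero, has variation $V$. Let $v$ be a $C^1$ function on that interval with $|v|\le s$ and $|v'|\le\delta$. Then $\norm{(\id+v)_*\nu-\nu}\le2sV+4\delta\norm\nu$.
\end{lem}

\begin{proof}
This is trivial for $\delta\ge\frac12$. Otherwise extend $v$ by constants, so that $\phi=\id+v$ is a bi-Lipschitz map of the line. If $\rho$ is the density, the norm equals
\[
\int|\rho-(\rho\circ\phi)\,\phi'|\le\int|\rho-\rho\circ\phi|+\delta\int\rho\circ\phi\le2sV+2\delta\norm\nu .\qedhere
\]
\end{proof}

Let $\omega\in\W_p$ have lag $j$. Its image $F(\omega)$ is either $Y$ or a cell of order less than $j$. Applying (P2) to $\omega$ and to $F(\omega)$ shows that $\log|F'|$ has uniformly bounded variation on $\omega$. Since $|F(\omega)|\ge4^{-j}|Y|$, we get
\begin{equation}\label{eq:Var}
c\,4^{-j}\le|\omega|\,|F'|\le C\ \text{ on }\omega,\qquad \operatorname{Var}\Bigl(\frac{\mathrm dF_*L_\omega}{\mathrm dL}\Bigr)\le C4^j|\omega| .
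\end{equation}
For a sufficiently small $\alpha\in(0,1)$ and all $s>0$,
\begin{equation}\label{eq:Alpha}
\sum_je^{-cj}\min\{1,4^js\}\le Cs^\alpha .
\end{equation}
By~\eqref{eq:Lag}, \eqref{eq:Var} and~\eqref{eq:Alpha}, a translation by $s$ changes $F_*L_{[0,1]}$ by at most $C|s|^\alpha$ in norm. Letting $p\to\infty$ and using (P4), we obtain
\begin{equation}\label{eq:Shift}
\norm{m(\,\cdot-s)-m}\le C|s|^\alpha .
\end{equation}

The next lemma says that the replacement is accurate both when the gain is too large and when it is too small.

\begin{lem}\label{lem:Step}
Let $0<\mu\le1$ and let $\omega$ be a cell of order $n$.

(a) $\Delta_\mu(\omega)\le C(1+|\omega|/\mu)\,e^{-c(p-n)}|\omega|$.

(b) If $\omega\in\W_p$, then $\Delta_\mu(\omega)\le C\mu$.
\end{lem}

\begin{proof}
For (b), note that $|\mu h|\le\mu$ and $|\mu h'|\le C\mu/|\omega|$ on $\omega$. Lemma~\ref{lem:Pert} gives $\norm{(g_\mu)_*L_\omega-L_\omega}\le C\mu$. The same bound holds for each map $x\mapsto x+\mu(\xi-x)$, and hence for $Q_\mu$.

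For (a), put $d=p-n$. The claim is trivial for $d<4$. Otherwise split $\omega$ into members $\omega'$ of $\W_{n+\lceil d/2\rceil}$. By~\eqref{eq:Lag}, those of order greater than $p-d/4$ have total length at most $Ce^{-cd}|\omega|$ and can be discarded.

Consider one of the others and put $s=|\omega'|/\mu\le Ce^{-\chi d/2}|\omega|/\mu$. Fix $x'\in\omega'$ and let $\Phi(y)=(y-(1-\mu)x')/\mu$. Then
\[
\Phi\circ g_\mu=F+v,\qquad v(x)=(1-\mu)(x-x')/\mu ,
\]
with $|v|\le s$ and $|v'|\le1/\mu$ on $\omega'$. We make three comparisons.

First, $\Phi_*Q_\mu L_{\omega'}$ is an average of translates of $|\omega'|m$ by at most $s$. By~\eqref{eq:Shift} it is within $Cs^\alpha|\omega'|$ of $|\omega'|m$. Second, by (P4), $|\omega'|m$ is within $Ce^{-cd}|\omega'|$ of $F_*L_{\omega'}$.

Third, let $\omega''\subset\omega'$ be a member of $\W_p$ of lag $j$. On $\omega''$ we have $F+v=(\id+v\circ F^{-1})\circ F$, and $|(v\circ F^{-1})'|\le C4^js$ by~\eqref{eq:Var}. Lemma~\ref{lem:Pert} gives
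\[
\norm{(F+v)_*L_{\omega''}-F_*L_{\omega''}}\le C\min\{1,4^js\}\,|\omega''| .
\]
By~\eqref{eq:Lag} and~\eqref{eq:Alpha}, the sum over $\omega''$ is at most $Cs^\alpha|\omega'|$.

Together these give $\Delta_\mu(\omega')\le C(s^\alpha+e^{-cd})|\omega'|$. Summing over $\omega'$ proves (a).
\end{proof}

Every gain falls into one of these two regimes on most of the interval.

\begin{prop}\label{prop:Step}
Let $r<4$. For every $\mu\in[0,1]$ and every cell $\omega_0$ of order $n_0\le p/2$ we have $\Delta_\mu(\omega_0)\le C|\omega_0|/\sqrt p$.
\end{prop}

\begin{proof}
The case $\mu=0$ is trivial, and $\mu\ge|\omega_0|$ is covered by Lemma~\ref{lem:Step}(a). Assume $0<\mu<|\omega_0|$.

For $a>0$ let $G(a,n,j)$ be the union of the cells $\omega\subsetneq\omega_0$ of order $n$ and lag $j$ that have length at most $ea$ and a parent longer than $a$. These parents have order $n-j$ and, by~\eqref{eq:Ratio}, length in $(a,C4^ja]$. Lemma~\ref{lem:Spread}(b) and (P1) give
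\begin{equation}\label{eq:Cross}
\frac{L(G(a,n,j))}{|\omega_0|}\le\frac{Cje^{-cj}}{\sqrt{1+n-j-n_0}}\le\frac{Cj^{3/2}e^{-cj}(1+|p-n|)}{\sqrt p}.
\end{equation}
The last step uses $n-n_0\le j(1+n-j-n_0)$, and the fact that $n-n_0\ge p/4$ or $|p-n|\ge p/4$.

Now subdivide $\omega_0$ repeatedly into children, stopping at the first cell $\omega$ that has length at most $\mu$ or order $n\ge p$. Let $j$ be its lag.

If $n<p$, then $\omega\subset G(\mu,n,j)$, and $\Delta_\mu(\omega)\le Ce^{-c(p-n)}|\omega|$ by Lemma~\ref{lem:Step}(a).

If $n\ge p$, then $\omega\in\W_p$ and $n-p<j$. Let $i\ge0$ be least with $|\omega|\le e^{i+1}\mu$. Then $\omega\subset G(e^i\mu,n,j)$ and $\Delta_\mu(\omega)\le Ce^{-i}|\omega|$, by Lemma~\ref{lem:Step}(b) if $i\ge1$ and trivially if $i=0$.

Summing over $n$, $j$ and $i$ with~\eqref{eq:Cross} completes the proof.
\end{proof}

\subsection{From one step to many}

The law of $x_k$ may be very irregular. We avoid estimating its regularity by applying Proposition~\ref{prop:Step} only to the laws of the random system.

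\begin{thm}\label{thm:Lower}
Let $r<4$ be admissible and let $(\mu_k)$ be any schedule. Let $x_0$ have law $m$, and define
\[
y_{k+1}=(1-\mu_k)y_k+\mu_k\xi_k
\]
with $y_0,\xi_0,\xi_1,\dots$ independent of law $m$. Then, for all $p$, $N$ and $\e>0$,
\begin{align}
\norm{\operatorname{law}(x_N)-\operatorname{law}(y_N)}&\le CN/\sqrt p,\label{eq:TV}\\
m\{x_0:|h(x_N)|\le\e\}&\le C\bigl(\e^{1/3}+N/\sqrt p+e^{-cp}\bigr).\label{eq:Success}
\end{align}
The constants do not depend on the schedule.
\end{thm}

\begin{proof}
We may assume that $p$ is large and $N<p$. Let $\nu_k$ be the law of $y_k$ for $k\le N$. The variable $y_k$ is a convex combination of $k+1$ independent samples from $m$, and one of the weights is at least $1/p$. By~\eqref{eq:Shift}, a translation by $s$ changes $\nu_k$ by at most $C(p|s|)^\alpha$.

Mollifying $\nu_k$ at scale $s<1$ therefore costs $C(ps)^\alpha$. The resulting density is bounded by $C/s$ and has Lipschitz constant $C/s^2$. Replace it by its average on each member of $\W_{\lceil p/4\rceil}$ of order at most $p/2$, and by zero elsewhere. By~\eqref{eq:Ratio} and~\eqref{eq:Lag}, the total error is at most $C(ps)^\alpha+Ce^{-cp}/s^2$. A suitable exponentially small $s$ gives
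\begin{equation}\label{eq:Approx}
\Bigl\|\nu_k-\sum_\omega w_\omega\frac{L_\omega}{|\omega|}\Bigr\|\le Ce^{-cp},\qquad w_\omega\ge0,\quad\sum_\omega w_\omega\le1,
\end{equation}
where the cells $\omega$ have orders in $[p/4,p/2]$.

Proposition~\ref{prop:Step} now yields $\norm{(g_{\mu_k})_*\nu_k-\nu_{k+1}}\le C/\sqrt p$. Pushing forward does not increase the norm, so
\[
\norm{\operatorname{law}(x_{k+1})-\nu_{k+1}}\le\norm{\operatorname{law}(x_k)-\nu_k}+C/\sqrt p .
\]
This proves~\eqref{eq:TV}. By~\eqref{eq:Approx} and~\eqref{eq:Return} we have $\nu_N\{|h|\le\e\}\le C(\e^{1/3}+e^{-cp})$, and~\eqref{eq:Success} follows.
\end{proof}

\section{An Annealing Schedule that Attains the Speed Limit}

In this section $r=4$ is allowed. We fix a large constant $A$, then a large $K_0$, and then a large $p_0$, all depending only on $r$. For $p\ge p_0$ and an integer $K$ with $K_0\le K\le p^2$, put
\[
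D=\lceil A\log K\rceil,\qquad q=D^{-2},\qquad\eta=K^{-1/10},\qquad\zeta=e^{-\sqrt K}.
\]
The role of $A$ is to make each of the terms $e^{-cD}$ below smaller than $K^{-5}$.

\begin{alg}\label{alg:Anneal}
Given $K$, an integer $d$ with $D\le d\le p/12$, and a scale $b\in(0,1)$, put $b_k=be^{-k/K}$, $a_k=K^{-3}b_k$ and $N=8Kd$.
\begin{description}
\item[\it Step 1] \emph{(Anneal)}: For $0\le k<N$, choose the gains $\mu_k$ independently and uniformly in $[a_k/2,a_k]$.
\item[\it Step 2] \emph{(Hold)}: For $k\ge N$, put $\mu_k=5^{-p}$.
\end{description}
\end{alg}

The gains do not depend on the trajectory, and we will eventually fix one realization of them. Since $|h|\le1$, a trajectory moves by at most $(K+1)a_k$ between times $k$ and $N$.

Call a cell $\Omega\subset I$ \emph{suitable} for $(K,d,b)$ if its order lies in $[p-3d,p-2d]$ and
\[
e^{-\chi d/2}|\Omega|\le b<|\Omega|,\qquad\dist\bigl(\Omega,f^i(\tfrac12)\bigr)\ge q\quad\text{for }1\le i\le D .
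\]
We fix a suitable cell for the next two subsections. Note that $|\Omega|\le q/8$, by~\eqref{eq:Ratio} and $p\ge p_0$.

\subsection{Between two fixed points}

A \emph{gap} of a cell is the open interval between two consecutive fixed points of $F$ in that cell.

\begin{lem}\label{lem:Gap}
Let $\omega\subset\Omega$ be a cell of order $n\in[p-D,p-D/2]$. Then $\omega$ contains at most $2^D$ fixed points of $F$, and every subinterval of length $K^{-4}|\omega|$ contains one. Every gap $J$ has length $\ell\ge5^{-D}|\omega|$, and its endpoints can be labeled $z^-,z^+$ so that
\begin{subequations}
\begin{align}
|h'(x)|&\le1/(\eta\ell)&&\text{if }\dist(x,J)\le\eta\ell,\label{eq:GapA}\\
h'(x)&>0&&\text{if }|x-z^-|\le\eta\ell,\label{eq:GapB}\\
|h(x)|&\ge\eta\dist(x,\partial J)/\ell&&\text{if }x\in J.\label{eq:GapC}
\end{align}
\end{subequations}
\end{lem}

\begin{proof}
By (P2) and (P3), a closed subinterval of $\omega$ longer than $Ce^{-\chi D/2}|\omega|$ is mapped onto $I$ by $F$. It therefore contains a fixed point. This threshold is smaller than $K^{-4}|\omega|$.

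Pick $y\in\omega$, and let $U=(y-q,y+q)\subset I$ and $U'=(y-q/2,y+q/2)$. As $U$ contains no critical value of $f^{p-n}$, each component of $f^{-(p-n)}(U)$ is mapped diffeomorphically onto $U$. By (P3), a component that meets $Y$ has length at most $Ce^{-\chi D/2}$, so it lies well inside $\hat Y$. Pull it back by the branch of $f^n$ that belongs to $\omega$ and apply (P2). We find that every $x\in\omega$ with $F(x)\in U'$ lies in an interval $W$ which is mapped diffeomorphically onto $U'$, with
\[
|W|\le Ce^{-\chi D/2}|\omega|\le q/8,\qquad|F'|\asymp q/|W|\ \text{ on }W .
\]

In particular $|F'|\ge2$ on $W$. So $h'$ has constant sign there and $|h'|\asymp q/|W|$. Since $W$ lies within $q/4$ of $y$, it contains exactly one fixed point, and that point has distance at least $c|W|$ from $\partial W$. Consequently each of the at most $2^D$ intervals of monotonicity of $F$ in $\omega$ contains at most one fixed point.

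Let $J$ be a gap. The derivative $h'$ has opposite signs at its endpoints. Let $z^-$ be the endpoint where it is positive, and let $W^\pm$ be the intervals $W$ containing $z^\pm$. Each of them misses the other endpoint, so $\ell\ge c|W^\pm|$. From $|F'|\le C4^D/|\omega|$ on $\omega$ we get $\ell\ge cq4^{-D}|\omega|\ge5^{-D}|\omega|$.

Let $x\in J$. If $F(x)\notin U'$, then $|h(x)|\ge q/4$. Otherwise $x\in W^\pm$ for one of the signs, and $|h(x)|\ge cq|x-z^\pm|/\ell$. Since $cq\ge\eta$ for large $K$, this proves~\eqref{eq:GapC}.

Finally, $h$ has constant sign on $J$, and $J$ stays away from $\partial I$. Hence $F(J)\ne I$. Apply Lemma~\ref{lem:Fold} to $f^n(J)$ with $\kappa=1/(20A)$. It gives $|F'|\le CK^{1/20}/\ell$ on $\overline J$. It follows that $|h'|\le CK^{1/20}/\ell$ on $J\cup W^-\cup W^+$ and that $|W^\pm|\ge cqK^{-1/20}\ell$. For large $K$, the intervals $W^\pm$ thus contain the closed $\eta\ell$-neighborhoods of $z^\pm$, and~\eqref{eq:GapA} and~\eqref{eq:GapB} follow.
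\end{proof}

\subsection{From large gains to capture}

Let $E_k$ be the union of the members of $\W_{p-D}$ in $\Omega$ that have length at most $b_k$. Let $\tau$ be the first $k$ with $x_k\notin E_k$. Before time $\tau$ the gain is too large and the trajectory moves erratically. The following lemma shows that this phase ends at a typical place.

\begin{lem}\label{lem:Walk}
Fix any realization of the gains. For all $x_0\in\Omega$ outside a set of measure at most $C|\Omega|/K$, we have $1\le\tau\le5Kd$, and the cell $\omega=\omega_{p-D}(x_\tau)$ has these properties:
\begin{itemize}
\item[(i)] $\omega\subset\Omega$, its order is at most $p-D/2$, and $b_\tau<|\omega|\le b_{\tau-1}$;
\item[(ii)] $\dist(x_\tau,\partial\omega)>2Ka_\tau$;
\item[(iii)] $x_\tau$ is farther than $\zeta|\omega|$ from every fixed point of $F$ in $\omega$.
\end{itemize}
\end{lem}

\begin{proof}
Put $N_1=5Kd$. By~\eqref{eq:Ratio}, all members of $\W_{p-D}$ in $\Omega$ have length at most $Ce^{-\chi d}|\Omega|\le b$. So $\tau\ge1$ almost everywhere. Those of order at most $p$ have length at least $c4^{-3d}|\Omega|>b_{N_1}$. So $L(E_{N_1})\le Ce^{-cD}|\Omega|$ by~\eqref{eq:Lag}.

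\emph{The accumulated error.} Up to a null set, $E_k$ is the disjoint union of the cells $\omega\subset\Omega$ of length at most $b_k$ whose parent is longer than $b_k$ and has order less than $p-D$. Such a cell, of order $n$ and lag $j$, satisfies $n<p-D+j$ and $|\omega|/\mu_k\le2K^3$. By~\eqref{eq:Ratio} it occurs for at most $CKj$ values of $k$.

By (P1), the cells with given $n$ and $j$ have total length at most $Ce^{-c_2j}|\Omega|$. We apply Lemma~\ref{lem:Step}(a) with an exponent $c_1<c_2$, which is allowed because the bound is trivial for $n>p$. This gives
\begin{equation}\label{eq:Sum}
\sum_{k<N_1}\Delta_{\mu_k}(E_k)\le CK^4|\Omega|\sum_j\ \sum_{n<p-D+j}je^{-c_2j}e^{-c_1(p-n)}\le CK^4e^{-c_1D}|\Omega|\le\frac{C|\Omega|}K .
\end{equation}

\emph{The law at time $\tau$.} Let $\pi_k$ be the image under $x_0\mapsto x_k$ of Lebesgue measure on $\{x_0\in\Omega:\tau\ge k\}$. Put $\gamma_k=\prod_{i<k}(1-\mu_i)^{-1}\le2$, and let $\rho_k$ be the positive part of $\pi_k-\gamma_kL$. Then $\rho_0=0$ and
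\[
\pi_{k+1}=(g_{\mu_k})_*(\pi_k|_{E_k})\le\gamma_k(g_{\mu_k})_*L_{E_k}+(g_{\mu_k})_*(\rho_k|_{E_k}).
\]
Since $\gamma_kQ_{\mu_k}L_{E_k}\le\gamma_{k+1}L$, we obtain $\norm{\rho_{k+1}}\le2\Delta_{\mu_k}(E_k)+\rho_k(E_k)$. Summing over $k$ and using~\eqref{eq:Sum},
\[
\norm{\rho_{N_1}}+\sum_{k<N_1}\rho_k([0,1]\setminus E_k)\le C|\Omega|/K .
\]
Hence, for any sets $B_k$ disjoint from $E_k$,
\begin{equation}\label{eq:Exit}
L\{x_0\in\Omega:\tau>N_1\text{ or }x_\tau\in B_\tau\}=\pi_{N_1}(E_{N_1})+\sum_{k=1}^{N_1}\pi_k(B_k)\le\frac{C|\Omega|}K+2\sum_{k=1}^{N_1}L(B_k).
\end{equation}

\emph{The exceptional sets.} Let $B_k$ contain the null set of points of $\Omega$ that lie in no member of $\W_{p-D}$. For each member $\omega\subset\Omega$ with $|\omega|>b_k$, add the following points.
\begin{itemize}
\item Those within $2Ka_k$ of $\partial\omega$. Summed over $k$, they have measure at most $4K(K+1)K^{-3}|\omega|$.
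\item All of $\omega$, if $|\omega|\le b_{k-1}$ and its order exceeds $p-D/2$. Each cell occurs for at most one $k$, so the total measure is at most $Ce^{-cD}|\Omega|$.
\item Those within $\zeta|\omega|$ of a fixed point in $\omega$, if $|\omega|\le b_{k-1}$ and its order is at most $p-D/2$. By Lemma~\ref{lem:Gap}, the total measure is at most $2^{D+1}\zeta|\Omega|$.
\end{itemize}
The right side of~\eqref{eq:Exit} is then at most $C|\Omega|/K$. We also discard the initial conditions within $2Ka_0$ of $\partial\Omega$, which have measure at most $4|\Omega|/K^2$.

For the remaining ones, $x_\tau\in\Omega\setminus(E_\tau\cup B_\tau)$. This gives $|\omega|>b_\tau$ and (ii). By (ii), $x_{\tau-1}$ lies in $\omega$ too. As $x_{\tau-1}\in E_{\tau-1}$, we get $|\omega|\le b_{\tau-1}$. Now (i) and (iii) follow from $x_\tau\notin B_\tau$.
\end{proof}

\begin{prop}\label{prop:Capture}
Choose $x_0$ uniformly in a suitable cell $\Omega$, and choose the gains independently of $x_0$ by Algorithm~\ref{alg:Anneal}. With probability at least $1-C/K$, the trajectory converges to a fixed point of $F$ in $\Omega$, and $|h(x_k)|\le\exp(-K^{2/3})$ for all $k\ge N$.
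\end{prop}

\begin{proof}
For given gains, $x_N$ is a nonconstant polynomial in $x_0$. So it is almost surely not a fixed point. Condition on $x_0$ and on the gains before the stopping time $\tau$, and assume the conclusions of Lemma~\ref{lem:Walk}.

From time $\tau$ to time $N$ the trajectory stays in $\omega$, at distance at least $(K-1)a_\tau$ from $\partial\omega$. Also $K^{-4}|\omega|<a_\tau<K^{-3}|\omega|$. By Lemma~\ref{lem:Gap}, $x_N$ lies in a gap of $\omega$.

For any gap $J$ of $\omega$, of length $\ell$, let $k_J$ be the first $k$ with $a_k\le\eta\ell/2$. From $5^{-D}|\omega|\le\ell\le K^{-4}|\omega|$ we get
\[
\tau<k_J\le\tau+2KD\le N-K .
\]

\emph{Repelling endpoints are avoided.} Let $Z_J=[z^--\zeta\ell,z^-+\zeta\ell]$. By (iii), $x_\tau\notin Z_J$. Suppose that $x_k\notin Z_J$, where $\tau\le k<k_J$. If $|x_k-z^-|\le\eta\ell$, the next step leads away from $z^-$ by~\eqref{eq:GapB}. Otherwise the step can reach $Z_J$ only if $a_k|h(x_k)|\ge\eta\ell/2$. In that case $x_{k+1}$ is, given the past, uniform on an interval of length at least $\eta\ell/4$.

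So the conditional probability of entering $Z_J$ in one step is at most $8\zeta/\eta$. There are at most $2^D$ gaps and at most $2KD$ steps for each. Outside an event of probability $16KD\,2^D\zeta/\eta\le1/K$, we therefore have $x_{k_J}\notin Z_J$ for every gap $J$.

\emph{The last gap is entered early.} Now let $J$ be the gap containing $x_N$, and let $k_J\le k<N$. If $x_{k+1}\in J$, then $x_k$ is within $\eta\ell/2$ of $J$. By~\eqref{eq:GapA}, $g_{\mu_k}$ is strictly increasing on this neighborhood, and it fixes both endpoints of $J$. Hence $x_k\in J$. By backward induction, $x_k\in J$ for $k_J\le k\le N$.

The map $g_{5^{-p}}$ is strictly increasing on $[0,1]$. So the trajectory remains in $J$ after time $N$ as well. From time $k_J$ on it moves monotonically towards $z^+$, and it converges to that point.

\emph{Rate of approach.} Put $u_k=|x_k-z^-|/\ell$, so that $u_{k_J}>\zeta$. For $k_J\le k<k_J+K$ we have $\mu_k\ge\eta\ell/(4e)\ge\eta\ell/12$. By~\eqref{eq:GapC},
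\[
u_{k+1}\ge u_k+\frac{\eta^2}{12}\min\{u_k,1-u_k\}.
\]
Each of these $K$ steps thus multiplies $u_k/(1-u_k)$ by at least $1+\eta^2/12$. For $k\ge N$, \eqref{eq:GapA} gives
\[
|h(x_k)|\le\frac{1-u_k}\eta\le K^{1/10}\exp\Bigl(\sqrt K-\frac{K^{4/5}}{24}\Bigr)\le\exp(-K^{2/3}).\qedhere
\]
\end{proof}

\subsection{From one cell to the attractor}

A single schedule serves all suitable cells whose lengths lie in a window of logarithmic width $\chi d/2$. It remains to cover the typical lengths by $M$ such windows.

\begin{thm}\label{thm:Upper}
Let $r$ be admissible and $0<\beta<1$. For all sufficiently large $p$, all $1\le M\le\sqrt p$ and all $e^{-p}\le\e\le\frac12$,
\[
T(p,M,\e)\le C\,\frac{\sqrt p}M\log^2\frac1\e .
\]
\end{thm}

\begin{proof}
Choose $\delta>0$ such that $L(E)\le2\delta$ implies $m(E)\le1-\beta$. By Lemma~\ref{lem:Spread}(a) there is $H\ge1$ such that, for each $n\le p$,
\begin{equation}\label{eq:Window}
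\bigl|\log|\omega_n(x)|+\lambda n\bigr|<H\sqrt p
\end{equation}
outside a set of measure $\delta$. With a large integer $K_1\ge K_0$ depending on $r$ and $\delta$, put
\[
K=\max\{K_1,\lceil\log^{3/2}(1/\e)\rceil\},\qquad w=\frac{2H\sqrt p}M,\qquad d=D+\lceil2w/\chi\rceil,\qquad n=p-3d .
\]
For large $p$ we have $K\le p^2$ and $d\le p/12$. Our $M$ schedules are those of Algorithm~\ref{alg:Anneal} with the scales
\[
b^{(i)}=\exp(-\lambda n-H\sqrt p+iw),\qquad 0\le i<M .
\]

For $x_0\in I$ satisfying~\eqref{eq:Window}, let $\Omega=\omega_n(x_0)$ and select the index $i$ with $b^{(i)}<|\Omega|\le e^wb^{(i)}$. Then $\Omega$ is suitable for $(K,d,b^{(i)})$, unless its order exceeds $p-2d$ or $x_0$ is within $2q$ of one of the points $f(\frac12),\dots,f^D(\frac12)$. These exceptions have measure at most $Ce^{-cD}+4/D$.

Next we exclude lower periods. Suppose that $\Omega$ contains a point whose least period is a proper divisor of $p$. That point is fixed by $f^s$ for some $s\in[p/4,p/2]$. Both $\Omega$ and $f^s(\Omega)$ are cells of order at least $p/4$, so $|f^s(x_0)-x_0|\le Ce^{-cp}$. By~\eqref{eq:Lag} and~\eqref{eq:Return}, such $x_0$ have total measure at most $Cpe^{-cp}$.

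Finally, sum Proposition~\ref{prop:Capture} over the suitable cells. By Fubini's theorem there is a realization of the $M$ schedules for which its conclusion fails on a set of measure at most $C/K$. For large $K_1$ and $p$, all exceptional sets together have measure at most $2\delta$. Since $\exp(-K^{2/3})\le\e$, every other trajectory settles by time
\[
N=8Kd\le CK\Bigl(\log K+\frac{\sqrt p}M\Bigr)\le C\,\frac{\sqrt p}M\log^2\frac1\e .\qedhere
\]
\end{proof}

\begin{rem}
By (P2), $-\log|\Omega|$ equals $\log|(f^{n'})'(x_0)|$ up to a bounded error, where $n'$ is the order of $\Omega$. The schedule is therefore selected by a single rounded measurement of the expansion along an orbit segment that PFC has to predict anyway.
\end{rem}

\section{The Value of Adaptation for the Logistic Map}

\subsection{Parameters below four}

Combining the two previous sections gives our main result.

\begin{thm}\label{thm:Main}
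Let $r<4$ be admissible and $0<\beta<1$. There are $c,C>0$ such that, for all sufficiently large $p$, all $1\le M\le\sqrt p$ and all $e^{-p}\le\e\le cM^{-3}$,
\[
c\,\frac{\sqrt p}M\le T(p,M,\e)\le C\,\frac{\sqrt p}M\log^2\frac1\e .
\]
Moreover, for every fixed sufficiently small $\e>0$, as $p\to\infty$,
\[
T(p,1,\e)=\Theta(\sqrt p),\qquad T(p,\lfloor\sqrt p\rfloor,\e)=O(1).
\]
\end{thm}

\begin{proof}
The upper bounds are Theorem~\ref{thm:Upper}. Suppose that $M$ schedules achieve reliability $\beta$ at time $N$. Applying~\eqref{eq:Success} to each of them gives
\[
\beta\le CM\bigl(\e^{1/3}+N/\sqrt p+e^{-cp}\bigr).
\]
If $M^3\e$ is small enough and $p$ is large, the first and last terms contribute at most $\beta/2$ together. Hence $N\ge\beta\sqrt p/(2CM)$.
\end{proof}

Taking $M=2^s$ and $\e=p^{-2}$ gives the following.

\begin{cor}
Let $r<4$ be admissible, let $p$ be large, and let $2^s\le\sqrt p$. Consider controllers whose gains lie in $[0,1]$ and depend on the trajectory through at most $s$ binary measurements. Their optimal time to settle at tolerance $p^{-2}$ with reliability $\beta$ lies between $c\,2^{-s}\sqrt p$ and $C\,2^{-s}\sqrt p\,\log^2p$. In particular, a time polylogarithmic in $p$ requires $(\frac12-o(1))\log_2p$ bits, and $\frac12\log_2p$ bits suffice.
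\end{cor}

\subsection{The parameter four}

The hypothesis $r<4$ entered only through Lemma~\ref{lem:Spread}(b). It cannot be dropped.

\begin{prop}
Let $r=4$ and $0<\beta<1$. Then $T(p,1,\e)\le C\log^2(1/\e)$ for all sufficiently large $p$ and all $e^{-p}\le\e\le\frac12$.
\end{prop}

\begin{proof}
The parameter is admissible. The substitution $x=\sin^2\theta$ turns $f$ into $\theta\mapsto2\theta$, so
\[
|(f^n)'(x)|=2^n\sqrt{\frac{f^n(x)(1-f^n(x))}{x(1-x)}} .
\]
By (P2) and~\eqref{eq:Lag}, the variables $\log|\omega_n(x)|+n\log2$ are tight without any normalization. The proof of Theorem~\ref{thm:Upper} therefore applies with $M=1$, $\lambda=\log2$, and a constant in place of $H\sqrt p$.
\end{proof}

\section{Discussion}

For mixing Collet--Eckmann logistic maps with $r<4$ and gains in $[0,1]$, adapting the gain saves a factor of order $\sqrt p$ in the time needed to reach a fixed small tolerance. The instability of the periodic orbits is not what makes adaptation necessary, since a schedule can compensate for the mean expansion $e^{\lambda p}$ in advance. What it cannot anticipate is the fluctuation of the expansion from one initial condition to another. At $r=4$ this fluctuation does not grow with $p$, so tests at that parameter cannot show the effect.

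Our results are asymptotic, and the constants in Section~4 are far too large to serve as tuning rules. They concern the time to reach and keep a tolerance. The asymptotic rate after that time is a different quantity, which the holding gain of Algorithm~\ref{alg:Anneal} makes no attempt to optimize and for which the method of~\cite{BTK} is designed.

Two questions remain open. The first is the true dependence on $\e$, where our bounds differ by a factor $\log^2(1/\e)$. On times much longer than $\sqrt p$, a schedule might first gather trajectories near orbits with convenient multipliers, and Theorem~\ref{thm:Lower} does not exclude this. The second concerns higher dimensions. There several expansion rates fluctuate at once, and the control involves a matrix as well as a gain. We do not know how many bits are needed to choose both.

\end{document}
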